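# MINIMUM FISHER INFORMATION FOR SCALE IN KOLMOGOROV NEIGHBOURHOODS: GENERAL TARGETS AND LARGER RADII

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize Fisher information for scale over the Kolmogorov neighbourhood of radius $\varepsilon$ of a d.f. $G$. Assuming only that the atoms of $G$ away from the origin have mass below $2\varepsilon$, we give necessary and sufficient conditions for a minimum, prove that the minimizing density is unique and has a bounded score, and determine when the minimizer can be taken proper.

Suppose further that $G$ has finite information and a positive, sufficiently smooth density on $\mathbb R$ or $(0,\infty)$, and that $2\varepsilon$ is below the mass of each supporting half-line. Let $\xi$ be the score of $G$. We show that the minimizer touches the upper (lower) boundary of the neighbourhood on at most as many intervals as $J(\xi)=2x\xi'-\xi^2$ has rises (falls). These bounds are attained as $\varepsilon\to0$. If such a $G$ is symmetric or one-sided, the small-$\varepsilon$ form of solution found by Wiens and Wu persists at all these radii, with two pieces allowed to shrink to points, if and only if $J(\xi)$ is unimodal on $(0,\infty)$.

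*Key Words and Phrases:* Robust estimation of scale, least informative distribution, Kolmogorov neighbourhood, contact set, Sturm comparison.

## 1. Introduction and Summary

Huber's (1964, 1981) minimax approach to robust estimation starts from the distribution of least Fisher information in a neighbourhood of a target $G$. We study information for scale in

$$\mathcal K_\varepsilon(G)=\{F:\ \sup_{x\in\mathbb R}|F(x)-G(x)|\le\varepsilon\}.$$

For location, the normal target was treated by Huber (1964) and by Sacks and Ylvisaker (1972). Wiens (1986) treated classes of symmetric targets and discussed the general form of the solution. Collins and Wiens (1989) carried that work over to Lévy neighbourhoods.

The closest earlier work is Wiens and Wu (1989), referred to below as WW. For smooth, symmetric, unimodal $G$, their Theorem 3 gives sufficient conditions for a candidate with finitely many pieces to be the minimizer. Their Theorem 5 exhibits the minimizer for small $\varepsilon$, when $J(\xi)$ has a single peak on $(0,\infty)$ and satisfies further conditions at $0$ and $\infty$. They also describe forms for larger $\varepsilon$, and treat the exponential target. For the existence of the constants in their solutions they refer to the thesis of Wu (1990). We have not seen the thesis, and it may contain parts of our Section 3 under the hypotheses of WW.

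We improve Theorems 3 and 5 of WW as follows.

* Theorem 2 settles existence, uniqueness and characterization for every $G$ whose atoms off the origin have mass below $2\varepsilon$. It requires no symmetry, density or finite information of $G$.
* Theorem 5 concerns smooth positive densities, possibly asymmetric, with no condition on the shape of $J(\xi)$. It bounds the number of contact intervals, sharply, whenever $2\varepsilon$ is below the mass of each supporting half-line. In the same setting, Theorem 6 shows that a monotone score is inherited by the minimizer.
* Theorems 7 and 9 concern such densities when they are symmetric or one-sided. Unimodality of $J(\xi)$ is necessary and sufficient for the WW form of solution to hold at every radius with positive minimum information. The small, medium and large $\varepsilon$ regimes then occur in that order, each at most once.

The tools are classical: Lagrange multipliers, the square root of the density, and Sturm's Wronskian comparison. Huber (1974) minimized information under finitely many equality constraints on $F$. Theorem 5 is analogous to the mode-counting property of the taut string (Davies and Kovac 2001). Laurençot and Walker (2020) study connectedness of the contact set in a different fourth-order obstacle problem. We do not address whether the resulting M-estimate has the saddlepoint property over the whole neighbourhood.

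As is usual in this theory, members of $\mathcal K_\varepsilon(G)$ may put mass at $\pm\infty$. Those which do not are *proper*, and $G$ is always proper. Write $\mathbb R_-=(-\infty,0)$ and $\mathbb R_+=(0,\infty)$. On these half-lines we use the increasing coordinates $t=-\log|x|$ and $t=\log x$ respectively. A dot denotes $d/dt$, and $H^1$ is the Sobolev space in $t$.

**DEFINITION:** Let $F$ be a finite measure on $[-\infty,\infty]$. Suppose that it has a density $f$ on $\mathbb R\setminus\{0\}$, and that $u=(|x|f)^{1/2}$ lies in $H^1$ on each half-line. Put $\chi=-xf'/f-1$ and

$$I(F)=\int\chi^2f\,dx=4\int_{\mathbb R_-\cup\mathbb R_+}\dot u^2\,dt.$$

Otherwise put $I(F)=\infty$.

For proper $F$ this agrees with the variational definition of information for scale (Ruckdeschel and Rieder 2010, Theorem 2.2). The functional $I$ is convex and positively homogeneous. Where $u>0$ put $\psi=-2\dot u/u=\operatorname{sgn}(x)\chi$. If $\chi$ is locally absolutely continuous, then

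$$J(\chi):=2x\chi'-\chi^2=2\dot\psi-\psi^2=-4\ddot u/u.\tag{1.1}$$

**REMARK 1:** When $G$ is carried by $\mathbb R_+$, the map $x\mapsto\log x$ turns our problem into the location problem. The results below therefore cover location for asymmetric targets as well.

## 2. General Theory

At first we assume only

**G1)** $\varepsilon>0$, and $G\{x\}<2\varepsilon$ for every $x\ne0$.

This is close to necessary. If $G\{x\}>2\varepsilon$ for some $x\neq0$, then $I\equiv\infty$ on $\mathcal K_\varepsilon(G)$.

Compactify each half-line by ideal endpoints, and let

$$T=[-\infty+,\,0-]\ \cup\ [0+,\,\infty-].$$

The ideal points are ordered in the obvious way relative to $[-\infty,\infty]$, and a d.f. is evaluated at them by one-sided limits. If $I(F)<\infty$, then $F\in C(T)$.

Put $L(y)=G(y)-\varepsilon$ and $U(y)=G(y-)+\varepsilon$, reading $G(y-)$ as $G(y)$ at ideal points. Then $L$ is upper semicontinuous, $U$ is lower semicontinuous, and $L<U$. A distribution of finite information lies in $\mathcal K_\varepsilon(G)$ iff $L\le F\le U$ on $T$. Its *contact sets*

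$$B_U=\{y\in T:F(y)=U(y)\},\qquad B_L=\{y\in T:F(y)=L(y)\}$$

are closed and disjoint.

A *potential* is a function of the form

$$V(x)=V(-\infty)+\nu\{y\in T:y<x\},\qquad x\in[-\infty,\infty],$$

where $\nu=\nu^+-\nu^-$ is a finite signed measure on $T$. By Fubini's theorem, for probability measures $F$ of finite information,

$$\int V\,dF=V(\infty)-\int_TF\,d\nu.\tag{2.1}$$

**LEMMA 1.** *Under G1), $I$ attains a finite minimum on $\mathcal K_\varepsilon(G)$. There is a potential $V$ such that $I(F)\ge\int V\,dF$ for all finite measures $F$, and such that every minimizer $F_0$ satisfies*

$$I(F_0)=\int V\,dF_0,\qquad \operatorname{supp}\nu^+\subset B_U,\qquad \operatorname{supp}\nu^-\subset B_L.$$

**PROOF:** On each half-line, convolve $G$ in the variable $t$ with $N(0,s^2)$. Keep any atom at the origin. The result $G_s$ has $I(G_s)\le s^{-2}$.

Let $\gamma(h)$ be the largest $G$-mass of a closed $t$-interval of length $h$. Splitting the normal kernel at its centre gives

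$$\sup|G_s-G|\le\tfrac12\gamma(Ms)+\Phi(-M)\qquad(M>0).$$

As $h\to0$, $\gamma(h)$ tends to the largest mass of an atom off the origin, which is below $2\varepsilon$. Hence some $F_1=G_s$ satisfies $L<F_1<U$ on $T$.

Along a minimizing sequence, the functions $u$ are bounded in $H^1$. Pass to a subsequence on which they converge locally uniformly and weakly in $H^1$, and on which the measures converge weakly on $[-\infty,\infty]$. The limit lies in $\mathcal K_\varepsilon(G)$. By weak lower semicontinuity of the norm it is a minimizer. Call the minimum $m$.

The set $\Omega=\{\varphi\in C(T):L<\varphi<U\}$ is open and convex, and contains $F_1$. In $C(T)\times\mathbb R$, the open convex set $\Omega\times(-\infty,m)$ is disjoint from the convex set

$$\{(F,r):F\text{ a probability measure},\ I(F)\le r<\infty\}.$$

Separate them by a nonzero functional $(\nu,\alpha)$, with $\alpha\ge0$. If $\alpha=0$, then $F_1$ would maximize a nonzero linear functional on the open set $\Omega$, which is impossible. So take $\alpha=1$. Then

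$$I(F)+\int F\,d\nu\ \ge\ m+\sup_{\varphi\in\Omega}\int\varphi\,d\nu=:m'.\tag{2.2}$$

The closure of $\Omega$ is $\{L\le\varphi\le U\}$, and it contains every minimizer $F_0$. Thus $F_0$ gives equality in (2.2), and maximizes $\int\varphi\,d\nu$ on this closure.

If $h\ge0$ is continuous with compact support disjoint from $B_U$, then $F_0+sh$ is in the closure for small $s>0$. Hence $\int h\,d\nu\le0$, and $\operatorname{supp}\nu^+\subset B_U$. Similarly $\operatorname{supp}\nu^-\subset B_L$. Finally, normalize $V$ by $V(\infty)=m'$, and use (2.1) and homogeneity. □

Call a half-line *heavy* if its $G$-mass exceeds $2\varepsilon$.

**THEOREM 2.** *Assume G1).*

(1) *The minimum of $I$ over $\mathcal K_\varepsilon(G)$ equals its infimum over the proper members.*

(2) *All minimizers have the same density $f_0$ on $\mathbb R\setminus\{0\}$. It is positive on heavy half-lines and zero on the others. On a heavy half-line its score $\chi_0$ is bounded, Lipschitz in $\log|x|$, and constant for large $|x|$.*

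(3) *A proper minimizer exists iff neither $G(\mathbb R_-)$ nor $G(\mathbb R_+)$ lies in $(\varepsilon,2\varepsilon]$. It is then unique.*

(4) *A member $F$ of $\mathcal K_\varepsilon(G)$ with $I(F)<\infty$ is a minimizer iff some potential $V$ satisfies:*

* **S1)** $\operatorname{supp}\nu^+\subset B_U$ *and* $\operatorname{supp}\nu^-\subset B_L$.
* **S2)** $V\le0$ *at $-\infty,0,\infty$, with equality at those of these points which are atoms of $F$.*
* **S3)** *On each half-line, either $f>0$, $\chi$ is locally absolutely continuous and $J(\chi)=V$ a.e.; or $f=0$ and $V\le0$.*

**PROOF:** For a half-line $\Lambda$ put $Q_\Lambda(\varphi)=\int_\Lambda(4\dot\varphi^2-V\varphi^2)\,dt$. If $I(F)<\infty$, then

$$I(F)-\int V\,dF=\sum_\Lambda Q_\Lambda(u)-\sum_{x=0,\pm\infty}V(x)F\{x\}.\tag{2.3}$$

*Step 1: the differential equation.* Take $V$ from Lemma 1. Testing with point masses, and with measures $\varphi^2dt$, gives $V\le0$ at $0,\pm\infty$ and $Q_\Lambda\ge0$ on $H^1$. For a minimizer $F_0$, all five terms on the right of (2.3) therefore vanish. This gives S2), and shows that $u$ minimizes $Q_\Lambda$. Consequently

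$$4\ddot u+Vu=0.\tag{2.4}$$

Since $V$ is bounded, $\dot u$ is locally absolutely continuous. At a zero of $u\ge0$ we also have $\dot u=0$. So on each half-line either $u\equiv0$ or $u>0$.

*Step 2: positivity.* Suppose that $u>0$ on $\Lambda$. Then

$$V\text{ is positive somewhere in }\Lambda\text{, and takes negative values arbitrarily near each end of }\Lambda.\tag{2.5}$$

The first claim holds because $\int Vu^2=4\int\dot u^2>0$. If the second failed, $u$ would be positive and concave on an infinite $t$-interval, contradicting $u\in L^2$.

Thus $V$ rises and later falls within $\Lambda$, and

$$\Lambda\text{ contains points }y_1<y_2\text{ with }y_1\in\operatorname{supp}\nu^+\subset B_U,\quad y_2\in\operatorname{supp}\nu^-\subset B_L.\tag{2.6}$$

Then $G[y_1,y_2]=2\varepsilon+F_0(y_1,y_2]>2\varepsilon$, so $\Lambda$ is heavy. Conversely, if $\Lambda$ is heavy then $F_0(\Lambda)\ge G(\Lambda)-2\varepsilon>0$, so $u>0$ on $\Lambda$.

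*Step 3: uniqueness.* On a heavy half-line, two minimizers give two $H^1$ solutions of the same equation (2.4). Their Wronskian is constant and integrable, hence zero, so they are proportional. Both minimizers give $(y_1,y_2]$ the mass $G[y_1,y_2]-2\varepsilon$, so the solutions are equal.

*Step 4: the score and the endpoints.* Let $\Lambda$ be heavy, and choose $M>0$ with $V\ge-M^2$. By (1.1), $2\dot\psi=V+\psi^2\ge\psi^2-M^2$. A value of $\psi$ above $M$ would force blow-up at a finite later $t$. A value below $-M$ would force it at a finite earlier $t$. Hence $|\psi|\le M$, and $\dot\psi$ is bounded.

Say $\Lambda=\mathbb R_+$. Since $F_0\le1$, the point $\infty-$ is not in $B_U$. So $V$ is nonincreasing on some $[x_0,\infty]$, and $V(\infty)<0$ by (2.5). By S2), $F_0\{\infty\}=0$, and so $\infty-$ is not in $B_L$ either. Thus $V$ is a negative constant for large $x$. There $u$ is a decaying exponential in $t$, and $\chi_0$ is constant. The case of $\mathbb R_-$ is symmetric. This proves (2).

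Similarly, if $\mathbb R_+$ is heavy and $0+\notin B_L$, then $V$ is nondecreasing on some $[0,x_0)$, and (2.5) gives $V(0)<0$. With its mirror image, this shows for later use that

$$F_0\{0\}>0\ \Longrightarrow\ 0+\in B_L\text{ if }\mathbb R_+\text{ is heavy, and }0-\in B_U\text{ if }\mathbb R_-\text{ is heavy}.\tag{2.7}$$

*Step 5: proper members.* By Step 4 there is no mass at the infinite end of a heavy half-line. Let $\Lambda$ not be heavy, so that $F_0(\Lambda)=0$. If $G(\Lambda)>\varepsilon$, the constraint forces mass at least $G(\Lambda)-\varepsilon$ onto its infinite end. If $G(\Lambda)\le\varepsilon$, any mass there can be moved to $0$ without changing $I$ or leaving $\mathcal K_\varepsilon(G)$. A proper minimizer is determined by $f_0$, so (3) follows.

For (1), choose $n>0$ with $G(-n)\le\varepsilon$ and $1-G(n)\le\varepsilon$. Replace the masses at $\pm\infty$ by smooth measures carried by $(n,\infty)$ and $(-\infty,-n)$. The result stays in $\mathcal K_\varepsilon(G)$. By dilation in $t$, the new measures can be given arbitrarily small information. Since $I$ is subadditive, (1) follows.

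*Step 6: characterization.* We have proved the necessity in (4), except for the inequality $V\le0$ on a half-line where $f_0=0$. There, replace $V$ by $\min(V,0)$. In view of S2), this enlarges neither $\nu^+$ nor $\nu^-$.

Conversely, assume S1)–S3). On a half-line where $u>0$, integration by parts gives

$$Q_\Lambda(\varphi)=4\int u^2\Big[\frac{d}{dt}(\varphi/u)\Big]^2dt\ge0$$

for smooth, compactly supported $\varphi$. By density, $Q_\Lambda\ge0$ on $H^1$. Also $Q_\Lambda(u)=0$ by (2.4). On a half-line where $u=0$ and $V\le0$, both facts are obvious. For $\tilde F\in\mathcal K_\varepsilon(G)$ of finite information, (2.3), (2.1) and S1) now give

$$I(\tilde F)-I(F)\ \ge\ \int V\,d(\tilde F-F)=\int_T(F-\tilde F)\,d\nu\ \ge\ 0.\qquad\square$$

We next ask how many pieces the minimizer has. From here on we assume:

**G2)** $I(G)<\infty$, and $G$ has a density $g$ which is positive on $S\setminus\{0\}$ and zero off $S$, where $S=\mathbb R$ or $S=(0,\infty)$.

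**G3)** On $S\setminus\{0\}$, $g$ is continuously differentiable, $\xi=-xg'/g-1$ is locally absolutely continuous, and $J(\xi)$ equals a left-continuous function $W$ a.e.

**G4)** $0<\varepsilon<\varepsilon^*$, where $2\varepsilon^*$ is the least $G$-mass of a half-line contained in $S$.

Thus $\varepsilon^*=1/4$ for symmetric $G$, and $\varepsilon^*=1/2$ for $S=(0,\infty)$. In these two cases the minimum information is zero for $\varepsilon\ge\varepsilon^*$, by Theorem 2(2).

Let $F_0$ be the proper minimizer, and let $u,\psi,V$ refer to it. It has no atom at $0$, because (2.7) would give $F_0\{0\}=-2\varepsilon$ when $S=\mathbb R$, and $F_0(0)=-\varepsilon$ when $S=(0,\infty)$. So $D=F_0-G$ is continuous and tends to $0$ at both ends of $S$. We may regard $B_U=\{D=\varepsilon\}$ and $B_L=\{D=-\varepsilon\}$ as compact subsets of $S$. Condition S1) gives

$$V\text{ is nondecreasing on intervals that miss }B_L\text{, and nonincreasing on intervals that miss }B_U.\tag{2.8}$$

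Put $v=(|x|g)^{1/2}$ and $\zeta=\operatorname{sgn}(x)\xi$, so that $4\ddot v+Wv=0$. Since $\dot D=u^2-v^2$, the first and second derivative tests at nonzero contact points give

$$u=v,\ \ \psi\ge\zeta\ \text{ on }B_U;\qquad u=v,\ \ \psi\le\zeta\ \text{ on }B_L.\tag{2.9}$$

On a nondegenerate contact interval, $\psi=\zeta$, and $V=W$ a.e.

Let $u_1,u_2$ be positive $H^1$ solutions of $4\ddot u_i+V_iu_i=0$, and put $\psi_i=-2\dot u_i/u_i$. Their Wronskian $w=w[u_1,u_2]=\dot u_1u_2-u_1\dot u_2$ satisfies

$$w=\tfrac12u_1u_2(\psi_2-\psi_1),\qquad \dot w=\tfrac14(V_2-V_1)u_1u_2,\qquad \frac{d}{dt}\frac{u_1}{u_2}=\frac{w}{u_2^2}.\tag{2.10}$$

Since $w$ is integrable in $t$, it tends to zero at any end of the half-line near which it is monotone.

An *excursion* is a component of $\{x\in S\setminus\{0\}:u\ne v\}$. It is *positive* or *negative* according to the sign of $u-v$. By (2.9) it contains no contact point, so $V$ is constant on it. Call a point *high* if $W>V$ there, and *low* if $W<V$.

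**LEMMA 3.** *Under G2)–G4), every positive excursion contains a low point, and every negative excursion contains a high point.*

**PROOF:** Suppose that $W\ge V$ throughout a positive excursion $A$. Then $w=w[u,v]$ is nondecreasing on $A$. At an endpoint of $A$ with finite $t$ we have $u=v$; so $w\ge0$ if it is the left endpoint, and $w\le0$ if it is the right. At an endpoint with infinite $t$, $w$ tends to zero. Hence $w\equiv0$, and $u/v$ is constant on $A$.

By (2.6), $A$ is not a whole half-line. It therefore has an endpoint with finite $t$, and the constant is $1$. This is a contradiction. For a negative excursion, interchange $u$ and $v$. □

**LEMMA 4.** *Assume G2) and G3), and write $V_\varepsilon$ for the potential at radius $\varepsilon$. Fix $x\in S\setminus\{0\}$ and $\eta>0$. For all small $\varepsilon$, the interval $(x-\eta,x)$ contains a point where $V_\varepsilon>W(x)-\eta$ and a point where $V_\varepsilon<W(x)+\eta$.*

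**PROOF:** The minimum information is at most $I(G)$, so the functions $u_\varepsilon$ are bounded in $H^1$. Since the minimizers converge to $G$, it follows that $u_\varepsilon\to v$ locally uniformly.

Choose a smooth $\varphi\ge0$, not identically zero, supported in $(x-\eta,x)$ and in the half-line of $x$. By left continuity we may arrange that $|W-W(x)|<\eta/2$ on its support. Then

$$\frac{\int V_\varepsilon u_\varepsilon\varphi\,dt}{\int u_\varepsilon\varphi\,dt}=\frac{-4\int u_\varepsilon\ddot\varphi\,dt}{\int u_\varepsilon\varphi\,dt}\ \longrightarrow\ \frac{\int Wv\varphi\,dt}{\int v\varphi\,dt}.$$

The left side is a weighted mean of $V_\varepsilon$, and the limit is within $\eta/2$ of $W(x)$. □

A *zigzag* of $W$ is a sequence $x_1<\dots<x_k$ in $S\setminus\{0\}$ whose differences $W(x_{i+1})-W(x_i)$ are nonzero and alternate in sign. Let $r_+$ and $r_-$ be the suprema, over zigzags, of the numbers of positive and of negative differences. For piecewise monotone $W$, these count its rises and its falls. Let $N_U(\varepsilon)$ and $N_L(\varepsilon)$ be the numbers of components of $B_U$ and $B_L$. All four counts take values in $\{0,1,\dots,\infty\}$.

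**THEOREM 5.** *Under G2) and G3),*

$$N_U(\varepsilon)\le r_+,\qquad N_L(\varepsilon)\le r_-\qquad\text{for every }\varepsilon\in(0,\varepsilon^*).$$

*Moreover, $N_U(\varepsilon)\to r_+$ and $N_L(\varepsilon)\to r_-$ as $\varepsilon\to0$.*

**PROOF:** Call the components of $S\setminus(B_U\cup B_L)$ *gaps*. By (2.8), $V$ is constant on each gap. There are two end gaps. Every other gap has type $UU$, $UL$, $LU$ or $LL$, according to the sets containing its left and right endpoints. By uniform continuity of $D$, only finitely many have type $UL$ or $LU$.

Take any finite family of gaps which includes the end gaps and all gaps of types $UL$ and $LU$. Each closed interval between consecutive members meets exactly one of $B_U$ and $B_L$. Call it an *upper* or a *lower block* accordingly. By (2.8), $V$ does not decrease across an upper block and does not increase across a lower one.

If $D$ increases between two points of a gap, a positive excursion lying in that gap meets the interval between them. If $D$ decreases, a negative excursion does. Inside a gap, $|D|<\varepsilon$. Lemma 3 therefore lets us mark points in each gap of the family as follows.

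| Gap | Marks, from left to right |
|---|---|
| $UL$ | high |
| $LU$ | low |
| $UU$ | high, low |
| $LL$ | low, high |
| first gap | low if it ends in $B_U$; high if it ends in $B_L$ |
| last gap | high if it begins in $B_U$; low if it begins in $B_L$ |

For example, in a $UU$ gap, $D$ decreases from the left endpoint to any interior point, and increases from there to the right endpoint. This yields a negative excursion and, to its right, a positive one.

Each upper block is immediately preceded by a low mark and followed by a high mark. The reverse holds for each lower block. Hence low and high marks alternate.

If a low mark $x$ is followed by a high mark $x'$, they lie in one gap or on opposite sides of an upper block. In either case

$$W(x)<V(x)\le V(x')<W(x').$$

In the same way, $W$ strictly decreases from a high mark to the next low mark. The marks thus form a zigzag with a rise at each upper block and a fall at each lower block.

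Now take $n$ points in distinct components of $B_U$. Between any two consecutive ones lies a gap; add one such gap to the family for each pair. There are then at least $n$ upper blocks, so $n\le r_+$. The bound for $B_L$ follows in the same way.

For the limits, fix a zigzag of $W$. Apply Lemma 4 with small $\eta$, taking the first kind of point near each peak and the second kind near each trough. For all small $\varepsilon$, this gives a zigzag of $V_\varepsilon$ with the same signs. By (2.8), each rise spans a point of $B_U$ and each fall spans a point of $B_L$. These contact points alternate in type, so they lie in distinct components. Hence $\liminf N_U\ge r_+$ and $\liminf N_L\ge r_-$. □

**REMARK 2:** If $r_+$ and $r_-$ are finite, then $f_0$ has finitely many pieces at every $\varepsilon<\varepsilon^*$. It equals $g$ on the contact intervals. On each gap, split at the origin if necessary, $u$ solves (2.4) with constant $V$. For symmetric $G$, uniqueness makes $F_0$ symmetric, so the origin is not a contact point, and (2.8) gives the sign conditions in Theorem 3 of WW. Their sufficient conditions are therefore also necessary in this case.

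The next result ensures that the estimating equation $\sum\chi_0(X_i/s)=0$ is monotone in $s$ whenever the likelihood equation for $G$ has a score increasing in $|x|$.

**THEOREM 6.** *Assume G2)–G4). If $\xi$ is a nondecreasing function of $|x|$ on a half-line $\Lambda\subset S$, then so is $\chi_0$.*

**PROOF:** The hypothesis says that $\zeta$ is nondecreasing in $t$, and we must show the same for $\psi$. Put $E=(V+\psi^2)u^2$, which equals $2\dot\psi u^2$ a.e. Differentiating, and using $2\dot u=-\psi u$, gives $dE=u^2\,dV$ on $\Lambda$. So $E$ obeys the monotonicity rule (2.8). Also $E\to0$ at both ends of $\Lambda$, since $u\to0$ while $V$ and $\psi$ are bounded.

On an $LU$ gap $(\alpha,\beta)$ with both endpoints in $\Lambda$, $E$ is constant, so $\dot\psi$ has constant sign. By (2.9),

$$\psi(\alpha)\le\zeta(\alpha)\le\zeta(\beta)\le\psi(\beta),$$

so $E\ge0$ there.

These finitely many gaps divide $\Lambda$ into stretches in which every upper contact precedes every lower contact. Across each stretch, $E$ is first nondecreasing and then nonincreasing. Its values on the adjoining gaps, or its limits at the ends of $\Lambda$, are nonnegative. Hence $E\ge0$ throughout. □

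## 3. Some Classes of Solutions

In this section G2)–G4) hold, and $G$ is either symmetric or carried by $(0,\infty)$. Our only condition on shape is unimodality:

**J)** $W(y)\ge\min\{W(x),W(z)\}$ whenever $0<x<y<z$.

The hypotheses of Theorem 5 of WW imply G2), G3) and J), with $W$ continuous.

If $G$ is symmetric, so is $F_0$. Passing from $X$ to $|X|$ preserves the information of symmetric laws, preserves $\xi$, and doubles Kolmogorov distances between symmetric laws. It therefore carries $F_0$ to the one-sided minimizer at radius $2\varepsilon$, with the same contact points in $(0,\infty)$. Accordingly, **all proofs below are given for $S=(0,\infty)$**, where $\psi=\chi_0$ and $\zeta=\xi$.

**THEOREM 7.** (1) *If J) holds, then for every $\varepsilon\in(0,\varepsilon^*)$ there are $0<a\le b<c\le d<\infty$ with*

$$B_U\cap(0,\infty)=[a,b],\qquad B_L\cap(0,\infty)=[c,d].$$

*There are constants $\kappa,\delta,\mu>0$ and $\omega$ such that, with $\theta(x)=\frac\delta2\log x+\omega$, the minimizer is given on $(0,\infty)$ by*

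$$\chi_0(x)=\begin{cases}-\kappa,\\ \xi(x),\\ \delta\tan\theta(x),\\ \xi(x),\\ \mu,\end{cases}\qquad
f_0(x)=\begin{cases}g(a)(x/a)^{\kappa-1},&0<x\le a;\\ g(x),&a<x<b;\\ \dfrac{b\,g(b)\cos^2\theta(x)}{x\cos^2\theta(b)},&b\le x\le c;\\ g(x),&c<x<d;\\ g(d)(d/x)^{\mu+1},&d\le x.\end{cases}$$

*Both functions are continuous on $(0,\infty)$, and*

$$\frac{a\,g(a)}{\kappa}=G(a)-G(0)+\varepsilon,\quad \int_b^cf_0\,dx=G(c)-G(b)-2\varepsilon,\quad \frac{d\,g(d)}{\mu}=1-G(d)+\varepsilon.\tag{3.1}$$

(2) *If J) fails, then for all small $\varepsilon$ at least one of $B_U\cap(0,\infty)$ and $B_L\cap(0,\infty)$ is disconnected.*

**PROOF:** Under J), no zigzag has a fall followed by a rise. So $r_+,r_-\le1$. By Theorem 5 and (2.6), the contact sets are nonempty intervals in the stated order.

By (2.8), $V$ is constant on each of the three gaps and is largest on the middle one. By (2.5), the three values may be written $-\kappa^2,\delta^2,-\mu^2$. Solving (2.4), with $u\in L^2$ and with $u=v$ at the contact points, gives the formulas. Equations (3.1) state that $D(a)=\varepsilon$, that $D(c)-D(b)=-2\varepsilon$, and that $D(d)=-\varepsilon$.

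If J) fails, $W$ has a fall followed by a rise. By Lemma 4, so does $V_\varepsilon$ for small $\varepsilon$. Then some lower contact precedes an upper contact. By (2.6), some upper contact also precedes a lower contact. The two sets cannot both be intervals. □

To compare different radii we need to know where $f_0$ lies above $g$. We shall use the reflection $x\mapsto1/x$. It exchanges $B_U$ and $B_L$, reverses the signs of scores and Wronskians, and preserves J). It also exchanges left and right continuity of $W$, but neither property is used in Lemma 3, Lemma 8, or Steps 1 and 2 of Theorem 9.

**LEMMA 8.** *Under J):*

(i) $W>\delta^2$ *at some point of $(b,c)$;*

(ii) $u\le v$ *on $[a,d]$;*

(iii) $u\ge v$ *and $\chi_0\ge\xi$ on $(0,a]$, while $u\ge v$ and $\chi_0\le\xi$ on $[d,\infty)$.*

**PROOF:** Since $D(b)>D(c)$, the gap $(b,c)$ contains a negative excursion. Lemma 3 gives (i).

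A positive excursion in $(b,c)$ would have a negative one on each side within $(b,c)$, because $D(c)<D<D(b)$ on that gap. By Lemma 3, $W-\delta^2$ would take the signs $+,-,+$ in order, contrary to J). Since $u=v$ on the contact intervals, (ii) follows.

By (i) and J), once $W\ge-\kappa^2$ at a point of $(0,a)$, it remains so up to $a$. By (2.10), $w[u,v]$ is therefore first nonincreasing and then nondecreasing on $(0,a]$. It tends to $0$ at the left end, and is nonpositive at $a$ by (2.9). So it is nonpositive throughout. Hence $\chi_0\ge\xi$, and $u/v$ is nonincreasing with value $1$ at $a$. Reflection gives the rest of (iii). □

**THEOREM 9.** *Under J), $\delta$ is a strictly decreasing function of $\varepsilon\in(0,\varepsilon^*)$. There are thresholds $\varepsilon_U,\varepsilon_L\in[0,\varepsilon^*)$ such that*

$$a<b\ \text{ for }\varepsilon<\varepsilon_U,\quad a=b\ \text{ for }\varepsilon>\varepsilon_U;\qquad c<d\ \text{ for }\varepsilon<\varepsilon_L,\quad c=d\ \text{ for }\varepsilon>\varepsilon_L.$$

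*Below its threshold, each contact interval shrinks strictly at both ends as $\varepsilon$ increases. Both thresholds are positive if $W$ is continuous.*

**PROOF:** Let $\varepsilon_1<\varepsilon_2$, and index the two solutions accordingly. Put

$$\Delta=F_2-F_1,\qquad\rho=u_2/u_1,\qquad w=w[u_2,u_1].$$

Then $w$ has the sign of both $\dot\rho$ and $\chi_1-\chi_2$, and $\dot w$ has the sign of $V_1-V_2$. Since $|F_1-G|\le\varepsilon_1$,

$$\Delta(b_2)>0>\Delta(c_2).\tag{3.2}$$

*Step 1: $\delta_2<\delta_1$.* Suppose that $\delta_2\ge\delta_1$. Since $V_1\le\delta_1^2$ everywhere, $w$ is nonincreasing on $[b_2,c_2]$. By (3.2), there is $z\in(b_2,c_2)$ with $\rho(z)<1$. Reflecting if necessary, assume that $w(z)\le0$. Then $w(c_2)\le0$ and $\rho(c_2)<1$, so $u_1(c_2)>v(c_2)$. By Lemma 8(ii), either $c_2<a_1$ or $c_2>d_1$.

Suppose that $c_2<a_1$. The function $\chi_2$ is strictly increasing on $[b_2,c_2]$. So (2.9) and Lemma 8(iii) give

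$$\chi_2(z)<\chi_2(c_2)\le\xi(c_2)\le-\kappa_1=\chi_1(z).$$

Thus $w(z)>0$, a contradiction.

Suppose that $c_2>d_1$. On $[c_2,\infty)$, $V_1$ is constant and $V_2$ is nonincreasing. So $w$ is first nonincreasing and then nondecreasing there. Since $w(c_2)\le0$ and $w\to0$ at infinity, we have $w\le0$, and hence $\rho<1$, on $[c_2,\infty)$. This gives $0=\Delta(\infty)<\Delta(c_2)<0$, again a contradiction.

*Step 2: if $a_2<b_2$, then $a_1<a_2$ and $b_2<b_1$.* Here $u_2=v$ and $\chi_2=\xi$ on $[a_2,b_2]$. In particular, $\kappa_2=-\xi(a_2)$.

Suppose that $a_1\ge a_2$. Lemma 8(iii) gives $\kappa_1\le\kappa_2$ and $u_1(a_2)\ge u_2(a_2)$. Therefore

$$F_1(a_2)=\frac{u_1^2(a_2)}{\kappa_1}\ge\frac{u_2^2(a_2)}{\kappa_2}=F_2(a_2)=G(a_2)+\varepsilon_2,$$

which violates the constraint on $F_1$.

Suppose next that $b_1\le b_2$. We have $W=V_2\le\delta_2^2$ a.e. on $(a_2,b_2)$, while $W>\delta_2^2$ somewhere in $(b_2,c_2)$. By J) and Step 1,

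$$W\le\delta_2^2<\delta_1^2\quad\text{on }(0,b_2).$$

Lemma 8(i), applied to $F_1$, now shows that $c_1>b_2$.

On $[b_1,b_2]$, the Wronskian $w[v,u_1]$ is nondecreasing by (2.10), and it is nonnegative at $b_1$ by (2.9). Also $v=u_1$ at $b_1$. Since $u_2$ and $v$ agree to first order at $b_2$, it follows that $\rho(b_2)\ge1$ and $w(b_2)\ge0$.

On $(b_2,c_1)$ we have $V_1=\delta_1^2>V_2$. So $w$ increases strictly, and $\rho>1$ on $(b_2,c_1]$. By (3.2), $\Delta$ is then positive on $[b_2,c_1]$, which forces $c_1<c_2$. But Lemma 8(ii) now gives $u_2(c_1)\le v(c_1)=u_1(c_1)$. This contradicts $\rho(c_1)>1$.

*Step 3: the thresholds.* Let $\varepsilon_U=\sup\{\varepsilon:a<b\}$, with $\sup\emptyset=0$. Step 2 gives the dichotomy and the strict nesting. If $\varepsilon_U=1/2$, nesting would keep $G(b)$ bounded away from zero as $\varepsilon\to1/2$. This is impossible, since $G(b)+\varepsilon<G(c)-\varepsilon<1-\varepsilon$.

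Finally, let $W$ be continuous. At any one radius, the low mark of the first gap and the high mark of the middle gap give $x_1<x_4$ with $W(x_1)<W(x_4)$. By continuity, there are $x_1<x_2<x_3<x_4$ with $W(x_1)<W(x_2)$ and $W(x_3)<W(x_4)$. By Lemma 4, for small $\varepsilon$ the potential $V_\varepsilon$ rises across each of two disjoint intervals. So $B_U$ contains two points, and $\varepsilon_U>0$.

Reflection gives the statements about $[c,d]$. □

**REMARK 3:** For $\varepsilon<\min(\varepsilon_U,\varepsilon_L)$, we have $\kappa=-\xi(a)$ and $\mu=\xi(d)$, which is the solution in Theorem 5 of WW. Between the thresholds, we obtain their medium-$\varepsilon$ Form 1 if $\varepsilon_L<\varepsilon_U$, and Form 2 if $\varepsilon_U<\varepsilon_L$. Above both thresholds, each contact set is a single point. The regimes cannot recur.

**EXAMPLE 1:** Let $g(x)\propto|x|^{\alpha-1}\exp(-|x|^\ell/\ell)$ on $\mathbb R$ or on $(0,\infty)$, with $\alpha,\ell>0$. With $y=|x|^\ell$,

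$$\xi=y-\alpha,\qquad W=2\ell y-(y-\alpha)^2.$$

Since $W$ is concave in $y$, J) holds, and Theorems 6, 7 and 9 apply. This covers every gamma, Weibull and exponential power law. From this family, WW treated the symmetric laws with $\alpha=1$ and $1\le\ell\le2$, and the exponential law.

**EXAMPLE 2:** Let $g(x)\propto|x|^{\alpha-1}(1+|x|^\ell)^{-(\alpha+\beta)/\ell}$, with $\alpha,\beta,\ell>0$. With $y=|x|^\ell/(1+|x|^\ell)$,

$$\xi=(\alpha+\beta)y-\alpha,\qquad W=2\ell(\alpha+\beta)y(1-y)-\xi^2.$$

Again $W$ is concave in $y$, and the same theorems apply. Up to scale, this family includes the Student, $F$, Burr XII and log-logistic laws.

**EXAMPLE 3:** Let $G=N(m,1)$, which is asymmetric about the origin for $m\ne0$. Then

$$W=2x(2x-m)-(x^2-mx-1)^2$$

is a quartic with negative leading coefficient, so $r_+,r_-\le2$. By Theorem 5 and (2.6), for every $\varepsilon<\frac12\Phi(-|m|)$ there are exactly four contact intervals, in the order upper, lower, upper, lower. For $\frac12\Phi(-|m|)\le\varepsilon<\Phi(-|m|)$, Theorem 2(3) shows that no proper distribution attains the minimum.

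## References

Collins, J.R. and Wiens, D.P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.* **17**, 327–336.

Davies, P.L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Huber, P.J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2**, 1029–1033.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

Laurençot, P. and Walker, C. (2020). Stationary solutions to a nonlocal fourth-order elliptic obstacle problem. arXiv:2003.01396.

Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.

Sacks, J. and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* **43**, 1068–1075.

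Wiens, D.P. (1986). Minimax variance M-estimators of location in Kolmogorov neighbourhoods. *Ann. Statist.* **14**, 724–732.

Wiens, D.P. and Wu, K.H.E. (1989). Distributions minimizing Fisher information for scale in Kolmogorov neighbourhoods. Technical Report 89.26, University of Alberta.

Wu, K.H.E. (1990). Ph.D. thesis, as cited in Wiens and Wu (1989).
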